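# Maximal Solutions of Sparse Analysis Regularization in Infinite Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study analysis-Lasso problems with several solutions, where the unknown may be a vector, a measure or a function. In finite dimension, Barbara, Jourani and Vaiter proved that the solutions of maximal $D$-support form the relative interior of the solution set. We extend their theorem, with the quasi-relative interior, to all Fredholm dictionaries and to the total variation on $\mathbb R^N$ for every $N\ge2$. For the total variation we find the exact regularity needed: the theorem holds for all measurement kernels with a concave modulus of continuity $\omega$ if and only if $\int_0^1(s\,\omega(s))^{-1/2}ds=\infty$. We also construct a penalization path which converges to a maximal solution.

**Key words.** Lasso, analysis sparsity, total variation, quasi-relative interior, prescribed mean curvature

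**AMS subject classifications.** 90C25, 49Q20, 52A07

## 1. Introduction

A signal $x_0$ is to be recovered from finitely many noisy linear measurements
$$y=\Phi x_0+w\in\mathbb R^q .$$
When $x_0\in\mathbb R^n$, a standard way to compensate for the kernel of $\Phi$ is to penalize $\|D^*x\|_1$, where $D$ is a dictionary. In imaging, however, $\mathbb R^n$ usually stands for a discretized space of measures or functions. We work in a framework which contains both the discrete and the continuous models.

Let $Y$ be a separable Banach space. Signals belong to $Y^*$, and $\Phi x=(\langle x,\varphi_j\rangle)_{j\le q}$ for some *kernels* $\varphi_j\in Y$. Let $\Omega$ be a locally compact separable metric space, and let $\mathcal M=C_0(\Omega;\mathbb R^k)^*$ be the space of finite vector measures, with $\mathbb R^k$ Euclidean. Both $Y^*$ and $\mathcal M$ carry their weak\* topologies.

A *dictionary* is a linear map $D$ from a dense subspace $\mathcal D\subseteq C_0(\Omega;\mathbb R^k)$ to $Y$. It defines the regularizer
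$$J(x)=\sup\{\langle x,D\psi\rangle:\ \psi\in\mathcal D,\ \|\psi\|_\infty\le1\}.$$
If $J(x)<\infty$, the form $\psi\mapsto\langle x,D\psi\rangle$ is a measure $D^*x\in\mathcal M$, and $J(x)=|D^*x|(\Omega)$. For $\lambda>0$ we study
$$\mathbf X_\lambda=\operatorname*{Argmin}_{x\in Y^*}\ \tfrac12\|y-\Phi x\|_2^2+\lambda J(x).$$
For exact data $y\in\Phi(\operatorname{dom}J)$, we also consider
$$\mathbf X_0=\operatorname{Argmin}\{J(x):\ \Phi x=y\}.$$

There are three main examples.

- If $\Omega$ is finite, $k=1$ and $Y=\mathbb R^n$, then $J(x)=\|D^*x\|_1$.
- If $Y=C_0(\Omega;\mathbb R^k)\times\mathbb R^m$ and $D\psi=(\psi,0)$, we get the Lasso over measures with $m$ unpenalized variables, as in spline models.
- The *total variation* on $\mathbb R^N$, $N\ge2$, corresponds to $Y=L^N(\mathbb R^N)$, $\mathcal D=C_c^\infty(\mathbb R^N;\mathbb R^N)$ and $D=-\operatorname{div}$. Then $D^*u=\nabla u$ is the distributional gradient of $u\in L^{N/(N-1)}$.

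In the first two examples $D$ is a Fredholm operator. In the third, the range of $D^*$ has infinite codimension.

None of these problems needs to have a unique solution. For the Lasso, the solution set was studied in [18]. For an arbitrary finite dictionary, Barbara, Jourani and Vaiter [4] identified its relative interior with the set of solutions of maximal $D$-support. Dupuis and Vaiter [11] then described all its faces by sign patterns. Both arguments use that a vector has a smallest nonzero entry in absolute value, which has no counterpart for a measure.

In infinite dimension, representer theorems [7] describe the extreme points of the solution set. The work closest to ours is that of De Castro, Duval and Petit [9], on the planar total variation with $C^1$ kernels. They show that distinct extreme points of an exposed face of the unit ball have disjoint boundaries, and that finite-dimensional exposed faces are simplices. Related non-contact properties are used, in dimension at most seven, for least gradient functions [13] and calibrated laminations [2]. We are not aware of an earlier characterization of maximal solutions for the total variation, or of the regularity threshold found below.

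## 2. Contributions

Throughout the paper, **we assume that there is a constant $C$ such that**
$$\|x\|\le C\,\big(J(x)+\|\Phi x\|_2\big)\qquad\text{for all }x\in Y^*.\tag{2.1}$$
For a Fredholm dictionary, this is the hypothesis $\operatorname{Ker}D^*\cap\operatorname{Ker}\Phi=\{0\}$ of [4]. For the total variation it always holds, by the Sobolev inequality.

**Definition 2.1.** A solution $x^+\in\mathbf X_\lambda$ has *maximal $D$-support* if $\operatorname{supp}D^*x\subseteq\operatorname{supp}D^*x^+$ for all $x\in\mathbf X_\lambda$. The set of these solutions is denoted by $\mathbf S_\lambda$.

Here $\operatorname{supp}$ is the closed support of a measure. In finite dimension, the definition amounts to maximizing $\|D^*x\|_0$ over $\mathbf X_\lambda$ [4, Section 4].

The ordinary relative interior of $\mathbf X_\lambda$ can be empty (see Section 7), so we use two substitutes. The smallest face of $\mathbf X_\lambda$ containing $\bar x$ is
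$$\mathcal F(\bar x)=\{x\in\mathbf X_\lambda:\ \bar x+\varepsilon(\bar x-x)\in\mathbf X_\lambda\text{ for some }\varepsilon>0\},$$
see [20, Proposition 4.1]. A solution $\bar x$ is in the *face relative interior* $\operatorname{fri}\mathbf X_\lambda$ if $\mathcal F(\bar x)$ is dense in $\mathbf X_\lambda$ [10]. It is in the *quasi-relative interior* $\operatorname{qri}\mathbf X_\lambda$ if every $\zeta\in Y$ which attains its minimum over $\mathbf X_\lambda$ at $\bar x$ is constant on $\mathbf X_\lambda$ [6]. In finite dimension, both sets equal the relative interior.

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ vanishing exactly at $0$. We write $\varphi\in C^\omega$ if, on each compact set, $|\varphi(\xi)-\varphi(\xi')|\le L\,\omega(|\xi-\xi'|)$ for some $L$. The relevant condition is the one in Vázquez's strong maximum principle [19]:
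$$\int_0^1\frac{ds}{\sqrt{s\,\omega(s)}}=\infty.\tag{V}$$

Our main result is proved in Sections 4 and 5.

**Theorem 2.2.** *Let $\lambda\ge0$, and assume one of the following:*

1. *$D:C_0(\Omega;\mathbb R^k)\to Y$ is a bounded Fredholm operator;*
2. *$J$ is the total variation on $\mathbb R^N$, $N\ge2$, and $\varphi_1,\dots,\varphi_q\in C^\omega$ for a modulus satisfying (V).*

*Then*
$$\mathbf S_\lambda=\operatorname{fri}\mathbf X_\lambda=\operatorname{qri}\mathbf X_\lambda\neq\emptyset.\tag{2.2}$$
*Moreover, for every $\bar x\in\mathbf X_\lambda$,*
$$\overline{\mathcal F(\bar x)}=\{x\in\mathbf X_\lambda:\ \operatorname{supp}D^*x\subseteq\operatorname{supp}D^*\bar x\},\tag{2.3}$$
*and these sets are exactly the nonempty closed faces of $\mathbf X_\lambda$.*

Every matrix is Fredholm, so the first case contains the main theorem of [4]. The second case is the harder one. In Section 6 we show that its hypothesis is optimal.

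**Theorem 2.3.** *Let $N\ge2$ and let $\omega$ be a modulus for which (V) fails. There is a compactly supported kernel $\varphi\in C^\omega$ such that, for the total variation on $\mathbb R^N$ with the single measurement $\Phi u=\int\varphi u$,*
$$\mathbf S_\lambda\not\subseteq\operatorname{qri}\mathbf X_\lambda\qquad\text{whenever }y>\lambda\ge0 .$$

Thus (2.2) holds for locally Lipschitz kernels and can fail in each Hölder class $C^{0,\alpha}$, $\alpha<1$. If $\omega(s)=s\log^a(1/s)$ near $0$, with $a\ge0$, it holds for all kernels in $C^\omega$ exactly when $a\le2$.

Finally, Section 7 gives a family of convex problems whose solutions converge to a maximal solution.

## 3. The Solution Set

This section uses only (2.1). The function $J$ is convex and lower semicontinuous, and bounded subsets of $Y^*$ are metrizable and relatively compact. If $x_n\to x$ with $J(x_n)$ bounded, then $D^*x_n\to D^*x$, by density of $\mathcal D$.

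**Proposition 3.1 (Common image and certificate).** *The set $\mathbf X_\lambda$ is nonempty, convex and compact, and equals $\operatorname{Argmin}\{J(x):\Phi x=\bar y\}$ for some $\bar y$. There is $\eta\in\operatorname{span}(\varphi_1,\dots,\varphi_q)$ such that*
$$|\langle x,\eta\rangle|\le J(x)\ \text{ on }Y^*,\qquad\langle x,\eta\rangle=J(x)\ \text{ on }\mathbf X_\lambda.\tag{3.1}$$

*Proof.* Existence and compactness follow from (2.1) and lower semicontinuity. The map $\Phi$ takes a single value $\bar y$ on $\mathbf X_\lambda$, by strict convexity of $\|\cdot\|_2^2$ when $\lambda>0$. This gives the first assertion.

The function $n(c)=\inf\{J(x):\Phi x=c\}$ is a seminorm on $\Phi(\operatorname{dom}J)$. By the Hahn–Banach theorem, there is $p\in\mathbb R^q$ with $|p\cdot c|\le n(c)$ on this space and $p\cdot\bar y=n(\bar y)$. Take $\eta=\sum_jp_j\varphi_j$. ∎

The equality case of the Euclidean triangle inequality, applied to densities, gives the following fact. If $\mu=\mu_1+\mu_2$ in $\mathcal M$ and $\|\mu\|=\|\mu_1\|+\|\mu_2\|$, then
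$$|\mu|=|\mu_1|+|\mu_2|,\qquad\mu_i=f_i\,\mu\quad\text{with }f_i=\frac{d|\mu_i|}{d|\mu|}\in[0,1].\tag{3.2}$$

**Proposition 3.2 (No cancellation).** *The map $x\mapsto|D^*x|$ is affine and injective on $\mathbf X_\lambda$. For closed $Z\subseteq\Omega$, the set $\{x\in\mathbf X_\lambda:\operatorname{supp}D^*x\subseteq Z\}$ is a closed face of $\mathbf X_\lambda$.*

*Proof.* Since $J$ is constant on $\mathbf X_\lambda$, (3.2) shows that the map is affine. It also shows that $|D^*x^1|=|D^*x^2|$ implies $D^*x^1=D^*x^2$, and then $x^1=x^2$ by (2.1). The last set is the zero set of the nonnegative, affine, lower semicontinuous function $x\mapsto|D^*x|(\Omega\setminus Z)$. ∎

**Proposition 3.3.** *Every nonempty closed face of $\mathbf X_\lambda$ is of the form $\overline{\mathcal F(\bar x)}$. Moreover, $\emptyset\ne\operatorname{fri}\mathbf X_\lambda\subseteq\operatorname{qri}\mathbf X_\lambda$.*

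*Proof.* Let $(x_n)_{n\ge1}$ be dense in a closed face $G$, and put $\bar x=\sum2^{-n}x_n\in G$. For each $n$, $\bar x=2^{-n}x_n+(1-2^{-n})x_n'$ with $x_n'\in G$. Hence $x_n\in\mathcal F(\bar x)\subseteq G$, and $G=\overline{\mathcal F(\bar x)}$. The choice $G=\mathbf X_\lambda$ gives a point of $\operatorname{fri}\mathbf X_\lambda$. Finally, a continuous linear form minimized at $\bar x$ is constant on $\mathcal F(\bar x)$, hence on its closure. ∎

## 4. Maximal support and proof of Theorem 2.2 for Fredholm dictionaries

For $\bar x\in\mathbf X_\lambda$, consider the convex cone
$$C(\bar x)=\{w\in\operatorname{dom}J:\ D^*w=f\,D^*\bar x\text{ for a bounded Borel function }f\ge0\}.$$
We reduce the theorem to an approximation property and a localization property.

**(A)** If $x,\bar x\in\mathbf X_\lambda$ and $\operatorname{supp}D^*x\subseteq\operatorname{supp}D^*\bar x$, then $x\in\overline{C(\bar x)}$.

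**(L)** For each open $U\subseteq\Omega$ and $\xi\in U$, there are $\zeta\in Y$ and $0\le\psi\in C_c(U)$ with $\psi(\xi)>0$ such that $\langle x,\zeta\rangle=\int\psi\,d|D^*x|$ on $\mathbf X_\lambda$.

The first lemma, in the spirit of [6], restores finitely many constraints after an approximation.

**Lemma 4.1.** *Let $C$ be a convex cone in a locally convex space, and $A$ a continuous linear map into $\mathbb R^m$. Let $\bar x\in C$ be such that, for each $w\in C-C$, $\bar x+\varepsilon w\in C$ for small $\varepsilon>0$. Then every $x\in\overline C$ with $Ax=A\bar x$ is in the closure of $\{w\in C:Aw=A\bar x\}$.*

*Proof.* Let $R:A(C-C)\to C-C$ be a linear right inverse of $A$. Its domain is finite-dimensional and $C$ is convex, so $\bar x+Rc\in C$ for all small $c$. Take a net $w_\alpha\to x$ in $C$, and put $c_\alpha=A(\bar x-w_\alpha)\to0$. For fixed $\tau\in(0,1)$, the points
$$(1-\tau)w_\alpha+\tau\Big(\bar x+\frac{1-\tau}\tau Rc_\alpha\Big)$$
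are eventually in $C$, have image $A\bar x$, and converge to $(1-\tau)x+\tau\bar x$. Let $\tau\downarrow0$. ∎

**Proposition 4.2.** *If (A) and (L) hold, so do all the conclusions of Theorem 2.2.*

*Proof.* The inclusion $\subseteq$ in (2.3) follows from Proposition 3.2. Conversely, let $x$ belong to the right-hand side. By (A) and Lemma 4.1, $x$ is a limit of points $w\in C(\bar x)$ with $\Phi w=\Phi\bar x$. For such a point, write $D^*w=fD^*\bar x$. Since $f$ is bounded, there is $\varepsilon>0$ such that
$$J(\bar x+\tau(w-\bar x))=\int(1-\tau+\tau f)\,d|D^*\bar x|\qquad\text{for }\tau\in[-\varepsilon,1].$$
This affine function of $\tau$ is minimal at $0$ by Proposition 3.1, so it is constant. The whole segment thus consists of solutions, and $w\in\mathcal F(\bar x)$. This proves (2.3). The description of closed faces follows from Propositions 3.2 and 3.3.

By (2.3), $\mathbf S_\lambda=\operatorname{fri}\mathbf X_\lambda$, which is a nonempty subset of $\operatorname{qri}\mathbf X_\lambda$. Let now $\bar x\in\mathbf X_\lambda\setminus\mathbf S_\lambda$ and $U=\Omega\setminus\operatorname{supp}D^*\bar x$. There are a solution $x$ and a point $\xi\in U\cap\operatorname{supp}D^*x$. The form given by (L) is nonnegative on $\mathbf X_\lambda$, zero at $\bar x$ and positive at $x$. Hence $\bar x\notin\operatorname{qri}\mathbf X_\lambda$. ∎

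*Proof of Theorem 2.2, first case.* By (3.1), $\eta$ annihilates $\operatorname{Ker}D^*$. Since $D$ has closed range, $\eta=Ds_0$ for some $s_0$. The dual of $C_0/\operatorname{Ker}D$ is $(\operatorname{Ker}D)^\perp=\operatorname{Im}D^*$, so (3.1) gives $\operatorname{dist}(s_0,\operatorname{Ker}D)\le1$. This distance is attained because $\operatorname{Ker}D$ is finite-dimensional. Thus $\eta=Ds$ with $s\in C_0$ and $\|s\|_\infty\le1$. The equality in (3.1) becomes
$$D^*x=s\,|D^*x|,\qquad|s|=1\text{ on }\operatorname{supp}D^*x\qquad(x\in\mathbf X_\lambda).$$
Property (L) follows with $\zeta=D(\psi s)$.

Let $x,\bar x$ be as in (A), and let $M=\{fD^*\bar x:\ f\ge0\text{ bounded Borel}\}$. If $g\in C_0(\Omega;\mathbb R^k)$ is nonpositive on $M$, the continuous function $g\cdot s$ is nonpositive on $\operatorname{supp}D^*\bar x$. Hence $\int g\cdot dD^*x\le0$. By separation, $D^*x\in\overline M$. Lemma 4.1, with $A$ the pairing against a basis of $\operatorname{Ker}D$, then gives $D^*x\in\overline{M\cap\operatorname{Im}D^*}$.

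Since $D$ is Fredholm, there is a bounded operator $B$ with $DBD=D$. The continuous map $\mu\mapsto x+B^*(\mu-D^*x)$ sends $D^*x$ to $x$, and each $\mu\in\operatorname{Im}D^*$ to a preimage of $\mu$ under $D^*$. It therefore maps $M\cap\operatorname{Im}D^*$ into $C(\bar x)$, which proves (A). ∎

**Remark 4.3.** Some hypothesis on $D$ is needed. On the circle, take $Y=\mathbb R^2$, $D^*(a,b)=(a+b\cos\vartheta)\,d\vartheta$, $\Phi(a,b)=a$ and $y=1$. Then $\mathbf X_0=\{1\}\times[-1,1]$, and even its endpoints have full support. The same segment of measures appears for $D=\operatorname{Id}$ if all Fourier coefficients except that of $\cos\vartheta$ are prescribed. So the finiteness of $q$ cannot be dropped either.

## 5. Level sets and proof of Theorem 2.2 for the total variation

We now assume the second case of the theorem, so that $\eta\in L^N\cap C^\omega$. Signals are denoted by $u,v$. We shall split the level sets of solutions into connected hypersurfaces and show that two of these coincide as soon as they meet.

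### 5.1. Calibrated sets

If $E$ has finite perimeter $P(E)$, then $E$ or its complement has finite measure. Put $\chi_E=1_E$ in the first case and $\chi_E=1_E-1$ in the second. Sets are identified up to null sets. We write $\partial E=\operatorname{supp}\nabla1_E$, and $\partial^*E$ for the reduced boundary.

By (3.1), $|\int\eta\chi_E|\le P(E)$. We call $E$ *calibrated* if $\int\eta\chi_E=P(E)$. Calibrated sets are stable under union and intersection, because
$$\chi_{E\cap F}+\chi_{E\cup F}=\chi_E+\chi_F,\qquad P(E\cap F)+P(E\cup F)\le P(E)+P(F).$$
The layer-cake and coarea formulas read
$$u=\int_{\mathbb R}\chi_{\{u>t\}}\,dt,\qquad|\nabla u|=\int_{\mathbb R}|\nabla1_{\{u>t\}}|\,dt.\tag{5.1}$$
Hence, if $u\in\mathbf X_\lambda$, then for almost every $t$ the set $\{u>t\}$ is calibrated and its boundary lies in $\operatorname{supp}\nabla u$.

The next bound is standard; see [8] for the planar case.

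**Lemma 5.1.** *There is $R$ such that $\chi_E=0$ outside $B_R$ for every calibrated $E$. In particular, $P(E)\le\int_{B_R}|\eta|$, and all solutions vanish outside $B_R$.*

*Proof.* Replacing $(E,\eta)$ by $(E^c,-\eta)$ if necessary, assume $|E|<\infty$. Write the isoperimetric inequality as $P(G)\ge c_N|G|^{1-1/N}$, and choose $R_0$ with $\|\eta\|_{L^N(B_{R_0}^c)}\le c_N/2$. Hölder's inequality gives $\frac{c_N}2|E|^{1-1/N}\le\int_{B_{R_0}}|\eta|$, so $|E|$ is bounded uniformly.

Put $m(r)=|E\setminus B_r|$. For almost every $r>R_0$,
$$c_Nm^{1-1/N}\le P(E\setminus B_r)=P(E)-P(E\cap B_r)-2m'\le\int_{E\setminus B_r}\eta-2m'\le\tfrac{c_N}2m^{1-1/N}-2m'.$$
Thus $(m^{1/N})'\le-c_N/(4N)$ as long as $m>0$, and $m$ vanishes beyond a radius independent of $E$. ∎

A calibrated set minimizes $G\mapsto P(G)-\int\eta\chi_G$. With $\Lambda=\sup_{B_{R+2}}|\eta|$, it follows that $P(E)\le P(G)+\Lambda|E\triangle G|$ whenever $E\triangle G$ is compactly contained in a unit ball. We use the following classical facts on such almost minimizers. For (R1)–(R3), see [16, Chapters 21, 26 and 28].

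**(R1)** There are $c,r_0>0$, depending only on $N$ and $\Lambda$, such that for $\xi\in\partial E$ and $r<r_0$,
$$|E\cap B_r(\xi)|\ge cr^N,\qquad|B_r(\xi)\setminus E|\ge cr^N,\qquad P(E;B_r(\xi))\le r^{N-1}/c .$$

**(R2)** The set $\partial^*E$ is open and dense in $\partial E$. It consists of the boundary points near which $E$ is the subgraph of a $C^1$ function. The set $\partial E\setminus\partial^*E$ is empty for $N\le7$, and has Hausdorff dimension at most $N-8$ otherwise.

**(R3)** If $\xi\in\partial E$, some sequence $E_j=(E-\xi)/r_j$, $r_j\downarrow0$, converges locally, together with its perimeter measures, to a perimeter-minimizing cone $K$ with $0\in\partial K$. If $K$ is a half-space, then $\xi\in\partial^*E$. By the small-excess graph theorem, each point of $\partial^*K$ has an open neighborhood $W$ such that, for large $j$, $W\cap\partial E_j$ lies in a single connected component of $\partial^*E_j$.

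**(R4)** Let $K$ be a minimizing cone with $0\in\partial K$. If $K$ is contained in a half-space whose boundary passes through $0$, it equals that half-space [17, Section 36]. The set $\partial^*K$ is always connected [5] (see also [14]).

### 5.2. Sheets

We need a strong maximum principle of Vázquez type for a differential inequality. Its derivation from a Harnack inequality is in the spirit of Julin [15].

**Lemma 5.2.** *Let $A$ be a bounded, uniformly elliptic matrix field on a ball centered at $0$. Let $w\ge0$ be $C^1$ on this ball, with $w(0)=0$ and $\operatorname{div}(A\nabla w)=g$ weakly, where $|g|\le L\,\omega(w)$. If (V) holds, then $w=0$ near $0$.*

*Proof.* By the Harnack inequality [12, Theorems 8.17 and 8.18], there is $H\ge1$ such that
$$\sup_{B_r(a)}w\le H\Big(\inf_{B_r(a)}w+r^2\|g\|_{L^\infty(B_{2r}(a))}\Big)$$
whenever $B_{2r}(a)$ lies in the ball. (In dimension one, add a dummy variable.) Let $m(\rho)=\max_{\overline B_\rho}w$. Letting $a$ range over $\overline B_\rho$, we obtain
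$$m(\rho+r)\le H\big(m(\rho)+Lr^2\omega(m(\rho+2r))\big).\tag{5.2}$$

Suppose that $m(\rho)>0$ for all $\rho>0$, and put $M=2H$. For $j\ge j_0$ large, choose $\rho_j$ with $m(\rho_j)=M^{-j}$. The numbers $r_j=\rho_j-\rho_{j+1}$ are positive and summable. The numbers $\ell_j=(M^{-j}/\omega(M^{-j}))^{1/2}$ are nonincreasing, by concavity of $\omega$.

If $r_j\le r_{j-1}$, then $\rho_{j+1}+2r_j\le\rho_{j-1}$, and (5.2) gives
$$\tfrac12M^{-j}\le HLr_j^2\,\omega(M^{1-j})\le HLMr_j^2\,\omega(M^{-j}).$$
So in all cases $r_j\ge\min(r_{j-1},c\ell_j)$, with $c>0$ independent of $j$. Decrease $c$ so that $r_{j_0}\ge c\ell_{j_0}$. By induction, $r_j\ge c\ell_j$ for all $j\ge j_0$, and hence $\sum\ell_j<\infty$. This contradicts (V), since
$$\int_{M^{-j}}^{M^{1-j}}\frac{ds}{\sqrt{s\,\omega(s)}}\le(M-1)\,\ell_j.\qquad∎$$

A *sheet* of a calibrated set $E$ is a connected component of $\partial^*E$, oriented by the outer normal. The next lemma extends the non-contact property of [9] to every dimension and to condition (V). As there, we compare two sets through their union and intersection.

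**Lemma 5.3.** *Let $E,F$ be calibrated. A sheet of $E$ which meets $\partial F$ is a sheet of $F$, with the same orientation.*

*Proof.* Fix $\xi\in\partial^*E$. We first show that a calibrated set $G\subseteq E$ with $\xi\in\partial G$ coincides with $E$ near $\xi$.

A blow-up cone of $G$ at $\xi$ lies in the tangent half-space of $E$. By (R4) and (R3), $\xi\in\partial^*G$, and the two normals agree. In suitable coordinates centered at $\xi$, $G$ and $E$ are therefore subgraphs of $C^1$ functions $f_0\le f_1$ with $f_0(0)=f_1(0)$. Minimality gives, weakly,
$$-\operatorname{div}\frac{\nabla f_i}{\sqrt{1+|\nabla f_i|^2}}=\eta(\cdot,f_i),\qquad i=0,1.$$
Let $A$ be the average of the Hessian of $p\mapsto\sqrt{1+|p|^2}$ over the segment $[\nabla f_0,\nabla f_1]$. It is bounded and uniformly elliptic near $0$. The difference $w=f_1-f_0$ satisfies $|\operatorname{div}(A\nabla w)|\le L\,\omega(w)$, so it vanishes near $0$ by Lemma 5.2. The case $G\supseteq E$ follows in the same way, by taking complements.

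Let now $\xi\in\partial^*E\cap\partial F$. By the above, near $\xi$, the set $E\cap F$ is $E$ or $\emptyset$, and the set $E\cup F$ is $E$ or $\mathbb R^N$. Thus $F$ is locally one of $\emptyset$, $\mathbb R^N$, $E^c$, $E$. The first two are excluded because $\xi\in\partial F$. The third is excluded by (3.2), since
$$J(\chi_E+\chi_F)\ge\int\eta\,(\chi_E+\chi_F)=P(E)+P(F).$$
So $F=E$ near $\xi$.

If a sheet $\Sigma$ of $E$ meets $\partial F$, then $\Sigma\cap\partial F$ is therefore open and closed in $\Sigma$. Hence $E=F$ near $\Sigma$, and $\Sigma$ lies in a sheet $\Sigma'$ of $F$. Exchanging $E$ and $F$ gives $\Sigma'=\Sigma$. ∎

We must also prevent two sheets of one set from touching at a singular point.

**Lemma 5.4.** *A calibrated set has finitely many sheets, and their closures are pairwise disjoint.*

*Proof.* If $N\le7$, $\partial E$ is a compact $C^1$ manifold and the claim is clear. In general, let $\Sigma$ be a sheet. The first variation of $P(E)-\int\eta\chi_E$ gives
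$$\Big|\int_\Sigma\operatorname{div}_\Sigma V\,d\mathcal H^{N-1}\Big|\le\Lambda\int_\Sigma|V|\,d\mathcal H^{N-1}\tag{5.3}$$
for every smooth compactly supported field $V$ vanishing near the singular set. Indeed, $\Sigma$ and $\partial E\setminus\Sigma$ meet $\operatorname{supp}V$ in disjoint compact sets, which a cutoff separates.

By (R2), the singular set can be covered by finitely many balls centered on it, with radii satisfying $\sum r_i^{N-2}<\varepsilon$. Multiply cutoffs that vanish on these balls and equal $1$ outside the doubled balls. By (R1), the product $\kappa_\varepsilon$ satisfies
$$\int_{\partial^*E}(|\nabla\kappa_\varepsilon|+1-\kappa_\varepsilon)\,d\mathcal H^{N-1}=O(\varepsilon).$$
Testing with $\kappa_\varepsilon V$ extends (5.3) to all smooth compactly supported $V$.

By the monotonicity formula [17, Section 17], (5.3) implies that $e^{\Lambda r}r^{1-N}\mathcal H^{N-1}(\Sigma\cap B_r(\xi))$ is nondecreasing in $r$. Consequently
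$$\mathcal H^{N-1}(\Sigma\cap B_r(\xi))\ge c'r^{N-1}\qquad(r\le1),\tag{5.4}$$
first for $\xi\in\Sigma$ and then for $\xi\in\overline\Sigma$, with $c'>0$ depending only on $N,\Lambda$. As $P(E)<\infty$, there are finitely many sheets.

Suppose that the closures of distinct sheets $\Sigma^1,\Sigma^2$ share a point $\xi$. Blow up at $\xi$ as in (R3), and write $\Sigma^i_j$ for the rescaled sheets. Along a subsequence, their area measures converge to measures dominated by the area measure of $\partial^*K$. These limits are nonzero by (5.4). Hence the sets
$$A_i=\{p\in\partial^*K:\ \operatorname{dist}(p,\Sigma^i_j)\to0\},\qquad i=1,2,$$
are nonempty. They are closed in $\partial^*K$.

If $p\in A_i$ and $W$ is its neighborhood from (R3), then $W\cap\partial E_j\subseteq\Sigma^i_j$ for large $j$. This shows that $A_1\cap A_2=\emptyset$. It also shows that $W\cap\partial^*K\subseteq A_i$, since every point of $\partial K$ is a limit of points of $\partial E_j$. So $A_1$ is a proper, nonempty, open and closed subset of $\partial^*K$, contrary to (R4). ∎

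We shall use one more observation. A compactly supported curl-free measure is the gradient of a unique function in $L^{N/(N-1)}$: it has a $BV_{\rm loc}$ primitive, which is constant outside a ball because $N\ge2$. This applies to $\kappa\nabla w$ whenever $J(w)<\infty$, $\kappa\in C_c^\infty$, and $\nabla\kappa=0$ holds $|\nabla w|$-almost everywhere.

For a sheet $\Sigma$ of $E$, Lemma 5.4 provides $\kappa\in C_c^\infty$ with $0\le\kappa\le1$, equal to $1$ near $\overline\Sigma$ and to $0$ near $\partial E\setminus\overline\Sigma$. Define $a_\Sigma$ by $\nabla a_\Sigma=\kappa\nabla\chi_E$. This function depends only on the oriented sheet $\Sigma$, and
$$\chi_E=\sum_{\Sigma\text{ sheet of }E}a_\Sigma.\tag{5.5}$$

**Lemma 5.5.** *Let $u\in\mathbf X_\lambda$ and let $\Sigma$ be a sheet of any calibrated set. If $\Sigma$ meets $\operatorname{supp}\nabla u$, then $a_\Sigma\in\overline{C(u)}$.*

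*Proof.* Write $U_s=\{u>s\}$. We consider only those $s\ne0$ for which $U_s$ is calibrated, which excludes a null set.

Let $\xi\in\Sigma\cap\operatorname{supp}\nabla u$. By (5.1), there are such levels $t_n$ and points $\xi_n\in\partial U_{t_n}$ with $\xi_n\to\xi$. By (R1), the measures of $U_{t_n}$ and of its complement are bounded below. Since $u\in L^{N/(N-1)}$, the sequence $(t_n)$ is bounded.

We may assume that it converges to some $t$ and is either nonincreasing or strictly increasing. In the first case put $E=\{u>t\}$ and $I_\delta=(t,t+\delta)$. In the second put $E=\{u\ge t\}$ and $I_\delta=(t-\delta,t)$. Then $1_{U_{t_n}}\to1_E$ pointwise. The volume bounds in (R1) pass to the limit, so $\xi\in\partial E$.

As $s\to t$ in $I_1$, the functions $\chi_{U_s}$ converge boundedly to $\chi_E$ and vanish outside $B_R$. By lower semicontinuity of the perimeter, $E$ is calibrated. By Lemma 5.3, $\Sigma$ is a sheet of $E$, with the same orientation. Let $\kappa$ be the associated cutoff.

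By (R1) again, every cluster point of the sets $\partial U_s\subseteq\overline B_R$, as $s\to t$ in $I_1$, belongs to $\partial E$. Hence, for small $\delta$,
$$\nabla\kappa=0\quad\text{on }\partial U_s\qquad(s\in I_\delta).\tag{5.6}$$

Set $w_\delta=\delta^{-1}\int_{I_\delta}\chi_{U_s}\,ds$. By (5.1), $J(\delta w_\delta)+J(u-\delta w_\delta)\le J(u)$, so (3.2) gives $w_\delta\in C(u)$. By (5.6), there is $\tilde w_\delta$ with $\nabla\tilde w_\delta=\kappa\nabla w_\delta$. It also belongs to $C(u)$.

Since $J(\tilde w_\delta)\le J(w_\delta)\le\int_{B_R}|\eta|$, the family $(\tilde w_\delta)$ is bounded in $L^{N/(N-1)}$. As $\delta\downarrow0$, its gradients converge in distributions to $\kappa\nabla\chi_E=\nabla a_\Sigma$. Thus $\tilde w_\delta\to a_\Sigma$ weakly. ∎

*Proof of Theorem 2.2, second case.* We verify the two hypotheses of Proposition 4.2.

(A). Let $u,v\in\mathbf X_\lambda$ with $\operatorname{supp}\nabla v\subseteq\operatorname{supp}\nabla u$. For almost every $t$, the set $\{v>t\}$ is calibrated and its sheets lie in $\operatorname{supp}\nabla u$. By Lemma 5.5 and (5.5), $\chi_{\{v>t\}}\in\overline{C(u)}$. By (5.1) and Fubini's theorem, any $\zeta\in L^N$ which is nonpositive on $C(u)$ is nonpositive at $v$. Hence $v\in\overline{C(u)}$.

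(L). We use Anzellotti's pairing argument [1]. By (3.1) and the Hahn–Banach theorem in $L^1$, $\eta=\operatorname{div}z$ for a field with $\|z\|_\infty\le1$. For $0\le\psi\in C_c^\infty$, the function $\zeta_\psi=\operatorname{div}(\psi z)=\psi\eta+z\cdot\nabla\psi$ belongs to $L^N$. Mollifying $u\in\mathbf X_\lambda$ gives
$$\int u\,\zeta_\psi\le\int\psi\,d|\nabla u|.$$
Assume $\psi\le1$, and take $\kappa\in C_c^\infty$ with $\kappa\ge\psi$ and $\kappa=1$ on $B_{R+1}$. The inequalities for $\psi$ and $\kappa-\psi$ add up to $\int u\eta\le J(u)$, which is an equality. So both are equalities, and (L) follows. ∎

## 6. Rough kernels and proof of Theorem 2.3

When (V) fails, we build a solution whose level surfaces fill a shell and cross the unit sphere tangentially. This solution is continuous, while another solution jumps across the sphere. A continuous linear form will measure the jump.

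*Proof of Theorem 2.3.* **The kernel.** Put
$$\sigma(r)=\Big(\int_0^{|r-1|}\omega(s)\,ds\Big)^{1/2},\qquad T(r)=\int_1^r\frac{ds}{\sigma(s)}.$$
By concavity, $\int_0^h\omega\ge h\,\omega(h)/2$. Since (V) fails, $T$ is finite, strictly increasing and locally absolutely continuous.

The function $(\sigma^2)'(r)=\operatorname{sign}(r-1)\,\omega(|r-1|)$ is in $C^\omega$, because $\omega$ is subadditive. So is $\sigma$. Indeed, $|\sigma'(1\pm s)|\le\sqrt{\omega(s)/(2s)}$, and this bound is nonincreasing in $s$. Hence, for $h=|r-r'|\le1$,
$$|\sigma(r)-\sigma(r')|\le\int_0^h\sqrt{\frac{\omega(s)}{2s}}\,ds\le\sqrt{2h\,\omega(h)}\le\sqrt{2/\omega(1)}\;\omega(h).$$

For $\xi\neq0$, write $r=|\xi|$, $e_r=\xi/r$ and $t=\xi_1/r$, so that $\nabla t\perp e_r$. Fix $\varepsilon>0$ with $3\varepsilon<T(3/2)=-T(1/2)$, and define
$$\Psi=T(r)+\varepsilon t,\qquad Z=\{|\Psi|\le2\varepsilon\}.$$
The set $Z$ is compact, contains the unit sphere, and lies in the shell $\{1/2<r<3/2\}$. Choose a smooth function $\rho$, compactly supported in this shell, with $0\le\rho\le1$ and $\{\rho=1\}=Z$. Put
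$$\beta=\frac{\rho}{\sqrt{1+\varepsilon^2\sigma^2|\nabla t|^2}},\qquad z=\beta\,(e_r+\varepsilon\sigma\nabla t).$$
Then $z$ is continuous and $|z|=\rho$. On $Z\setminus\{r=1\}$ it equals $\nabla\Psi/|\nabla\Psi|$, and on the unit sphere it equals $e_r$.

Since $\nabla t\perp e_r$, the derivative $\sigma'$ does not appear in $\operatorname{div}(\sigma\nabla t)$. We obtain
$$\varphi:=\operatorname{div}z=\nabla\beta\cdot(e_r+\varepsilon\sigma\nabla t)+\beta\Big(\frac{N-1}r+\varepsilon\sigma\Delta t\Big).$$
This is a smooth function of $\xi$, $\sigma$ and $(\sigma^2)'$. So $\varphi$ is a compactly supported element of $C^\omega$.

**The solution set.** If $b$ is a continuous compactly supported field with bounded divergence and $J(v)<\infty$, mollification gives
$$\int v\operatorname{div}b=-\int b\cdot d\nabla v.\tag{6.1}$$
Thus $\Phi v\le J(v)$, with equality exactly on the cone
$$\mathcal K=\{v\in\operatorname{dom}J:\ \nabla v=-z\,|\nabla v|\}.$$
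Every $v\in\mathcal K$ satisfies $\operatorname{supp}\nabla v\subseteq\{|z|=1\}=Z$. The cone $\mathcal K$ contains $1_{B_1}$ and the $W^{1,1}$ function
$$u=\min\big(\max(2\varepsilon-\Psi,0),\,4\varepsilon\big).$$
Moreover $\operatorname{supp}\nabla u=Z$, because $\Psi$ is strictly increasing along rays.

For $\lambda>0$, the objective is at least $\frac12(y-\Phi v)^2+\lambda\Phi v$, which is minimal when $\Phi v=y-\lambda$. For $\lambda=0$, every feasible $v$ satisfies $J(v)\ge y$. In both cases, when $y>\lambda$,
$$\mathbf X_\lambda=\{v\in\mathcal K:\ J(v)=y-\lambda\}.\tag{6.2}$$
Hence positive multiples of $u$ and $1_{B_1}$ are solutions, and the first one is maximal.

**The separating form.** Choose $0\le\theta\in C_c^\infty(-\varepsilon/2,\varepsilon/2)$ with $\theta(0)>0$. Choose $0\le\gamma\in C_c^\infty(0,\infty)$ with $\gamma(1)=1$, supported where $|T|<\varepsilon/4$. For $\delta>0$, put
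$$\Psi_\delta=\int_1^r\frac{ds}{\sigma(s)+\delta}+\varepsilon t .$$
We have $|t|\le3/4$ wherever $r\in\operatorname{supp}\gamma$ and $\theta(\Psi_\delta)\ne0$.

Use the coordinates $\xi=r\,(t,\sqrt{1-t^2}\,\varsigma)$ with $\varsigma\in\mathbb S^{N-2}$. The volume element is $\Theta\,dr\,dt\,d\varsigma$, where $\Theta=r^{N-1}(1-t^2)^{(N-3)/2}$. In terms of the coordinate fields $\partial_r,\partial_t$, define
$$b_\delta=\frac{\theta(\Psi_\delta)\gamma(r)}\Theta\Big(\partial_r-\frac1{\varepsilon(\sigma+\delta)}\,\partial_t\Big).$$
This field is continuous and compactly supported. For a field $b=b^r\partial_r+b^t\partial_t$, one has $\operatorname{div}b=\Theta^{-1}\big(\partial_r(\Theta b^r)+\partial_t(\Theta b^t)\big)$ and $b\cdot z=\beta\,(b^r+\varepsilon\sigma b^t)$. Therefore
$$\operatorname{div}b_\delta=\frac{\theta(\Psi_\delta)\gamma'(r)}\Theta,\qquad b_\delta\cdot z=\frac{\beta\,\theta(\Psi_\delta)\gamma(r)}\Theta\,\frac\delta{\sigma+\delta}.$$

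Apply (6.1) to $v\in\mathcal K$ and let $\delta\downarrow0$. With $\zeta=\theta(\Psi)\gamma'(r)/\Theta\in C_c(\mathbb R^N)$, dominated convergence gives
$$\int\zeta v=\int_{\{r=1\}}\frac{\theta(\varepsilon t)}\Theta\,d|\nabla v|.$$
This quantity is nonnegative on $\mathcal K$ and positive at $1_{B_1}$. It vanishes at $u$, since $u\in W^{1,1}$. So the maximal solution proportional to $u$ is not in $\operatorname{qri}\mathbf X_\lambda$. ∎

## 7. Finding a Maximal Solution

We return to a general dictionary satisfying (2.1), with $\lambda>0$. As in [4], we bound $|D^*x|$ by an auxiliary variable and add a concave reward. We replace the logarithmic barrier by a sum of square roots, following the idea of differential barriers in [3].

Choose functions $\psi_i\in C_c(\Omega)$, $i\ge1$, with $0\le\psi_i\le1$, whose span is dense in $C_0(\Omega)$ and such that the sets $\{\psi_i>0\}$ form a base of the topology. For a finite nonnegative measure $m$, put
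$$G(m)=\sum_{i\ge1}2^{-i}\Big(\int\psi_i\,dm\Big)^{1/2}.$$
This function is strictly concave, continuous on bounded sets, and satisfies $0\le G(m)\le m(\Omega)^{1/2}$. For $\mu>0$, consider the convex problem
$$\min_{x,m}\ \tfrac12\|y-\Phi x\|_2^2+\lambda\,m(\Omega)-\mu\,G(m)\quad\text{subject to}\quad|D^*x|\le m.\tag{$P_\mu$}$$

**Theorem 7.1.** *Problem $(P_\mu)$ has a solution $(x(\mu),m(\mu))$. For any choice of solutions, $x(\mu)$ converges, as $\mu\downarrow0$, to the unique maximizer $\bar x$ of $G(|D^*x|)$ over $\mathbf X_\lambda$. Moreover, $\bar x\in\mathbf S_\lambda$.*

*Proof.* The constraint means that $\langle x,D\psi\rangle\le\int|\psi|\,dm$ for all $\psi\in\mathcal D$, so it is closed. By (2.1) and the bound on $G$, the feasible pairs with value at most that of $(0,0)$ are bounded, uniformly for bounded $\mu$. This gives existence and relative compactness of the path.

Let $f(x,m)=\frac12\|y-\Phi x\|_2^2+\lambda m(\Omega)$, and let $\alpha$ be its minimum over feasible pairs. It is attained exactly at the pairs $(x,|D^*x|)$ with $x\in\mathbf X_\lambda$. For each such $x$,
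$$0\le f(x(\mu),m(\mu))-\alpha\le\mu\,\big(G(m(\mu))-G(|D^*x|)\big).$$
Any cluster point $(\bar x,\bar m)$ at $\mu=0$ therefore satisfies $\bar x\in\mathbf X_\lambda$, $\bar m=|D^*\bar x|$ and $G(\bar m)\ge G(|D^*x|)$. The maximizer is unique by Proposition 3.2 and strict concavity. Hence the whole path converges.

If $\bar x\notin\mathbf S_\lambda$, there are a solution $x$ and an index $i$ with $\int\psi_i\,d\bar m=0$ and $c=\int\psi_i\,d|D^*x|>0$. For $x_\tau=(1-\tau)\bar x+\tau x$, Proposition 3.2 gives
$$G(|D^*x_\tau|)\ge(1-\tau)\,G(\bar m)+2^{-i}\sqrt{c\tau}.$$
This exceeds $G(\bar m)$ for small $\tau>0$, a contradiction. ∎

Combining this with (2.2), we obtain the following.

**Corollary 7.2.** *In both cases of Theorem 2.2, $\lim_{\mu\downarrow0}x(\mu)\in\operatorname{fri}\mathbf X_\lambda=\operatorname{qri}\mathbf X_\lambda$.*

We close with an example for the total variation. Let $A\subset(0,\infty)$ be nonempty and compact, and let $a\in C_c^\infty(0,\infty)$ satisfy $0\le a\le1$ and $\{a=1\}=A$. Take the single smooth kernel $\varphi=\operatorname{div}(a(r)e_r)$ and $y>\lambda$. The argument for (6.2) shows that the solutions are the radial functions
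$$v_\pi=\int_A\frac{1_{B_r}}{P(B_r)}\,d\pi(r),\qquad\pi\ge0,\quad\pi(A)=y-\lambda .$$
Such a solution is maximal exactly when $\operatorname{supp}\pi=A$.

Suppose that $A$ is a Cantor set. Each $\pi$ gives zero mass to some point $r\in A$, so the solution proportional to $1_{B_r}$ is not in $\mathcal F(v_\pi)$. The ordinary relative interior of $\mathbf X_\lambda$ is therefore empty, and no solution with finitely many values is maximal. Theorem 2.2 still identifies $\mathbf S_\lambda$ with the quasi-relative interior, and Theorem 7.1 selects one of its points.
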